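\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\smallskip{\it #1:}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{A Sharp Quadratic Threshold for Adaptive Synchronization of an
Uncertain Complex Dynamical Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief paper determines how fast the unknown nonlinearities of a
network may grow when every node is driven by the adaptive controller
$u_i=-d_ie_i$, $\dot d_i=k_i\|e_i\|^2$. The Lipschitz-type hypotheses of
Zhou, Lu, and L\"u are replaced by a one-sided bound that is $O(E)$ for
small, and at most $(a_i+o(1))E^2$ for large, values of the largest error
$E$. The network then synchronizes globally, with convergent gains, if
$k_i\ge\kappa a_i^2$. Here $\kappa\approx1.602$ is an absolute constant
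defined by a planar differential equation. Neither the exponent $2$ nor the
constant $\kappa$ can be improved over this class of networks. For equal
rates and equal bounds, the best constant is $1/4$ for one node and
$\kappa-\Theta((\ln N/N)^{2/3})$ for $N$ nodes as $N\to\infty$. A ring of
Lorenz systems with quadratic couplings illustrates the method.
\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of interacting dynamical units serve as models
throughout physics, biology, and engineering, and it is often necessary to
steer all the units onto one common orbit. Since the couplings are seldom
known, controllers that tune their own gains are attractive for this task.

Zhou, Lu, and L\"u [1] proved that the decentralized law $u_i=-d_ie_i$,
$\dot d_i=k_i\|e_i\|^2$ synchronizes a network globally if the node dynamics
and the couplings are bounded linearly in the errors $e_i$. This law is a
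network version of the high-gain controller of Byrnes and Willems [2], whose
robustness for linear plants is studied in [3]. Later work treated pinning
control [4], adaptive coupling strengths [5], and diagonal matrix gains [6],
again under linear, Lipschitz, or one-sided Lipschitz (QUAD) bounds.
Particular non-Lipschitz systems have been handled through their structure
[7], [8], for example through the cancellation of the quadratic terms in the
energy of the Lorenz system. General polynomial couplings have been handled
by designing other controllers, with higher-order terms [9], [10].

These results do not say how much nonlinearity the original controller
tolerates. The question arises already in the example of [1]. Its couplings
are quadratic, and the linear bounds are verified there by assuming that the
controlled states are bounded.

In the following, this question is answered for networks with full state
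feedback at every node and a one-sided growth bound on each node. Growth
below the second power is tolerated for all $k_i>0$. Quadratic growth with
coefficients $a_i$ is tolerated if $k_i\ge\kappa a_i^2$, whatever the size
and topology of the network (Theorem~2). Theorem~2 of [1] is contained in
the case $a_i=0$. The exponent and the constant are both optimal, and the
effect of a finite network size is found up to constant factors (Theorem~4).
To the best of our knowledge, no such threshold was known for this
controller. An explicit region of synchrony (Theorem~1) and an updating law
for faster growth (Theorem~3) are also obtained.

The main new tool is an exact peak estimate: the error of a node grows only
like the square root of the force acting on it. It is combined with
small-gain reasoning in the spirit of [11], [12], and with the Lyapunov
function of [1]. That slow adaptation can lose against a quadratic term is a
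familiar phenomenon [13], and critical growth exponents are known in
discrete-time adaptive control [14]. The threshold found here is a worst case
over a class. A network with additional structure, such as dissipative
couplings, may synchronize under weaker conditions.

Section~II sets up the model and proves three lemmas. Section~III contains
the local and global criteria and their sharpness. Section~IV treats the
Lorenz ring of [1], and Section~V concludes.

\section{Preliminaries}

\subsection{The network model}

As in [1], consider
\begin{equation}\label{net}
\dot x_i=f(x_i,t)+h_i(x_1,\dots,x_N,t)+u_i,\quad 1\le i\le N,
\end{equation}
where $x_i\in\R^n$. The unknown functions $f$ and $h_i$ are continuous, and
locally Lipschitz in the states. Let $s$ solve $\dot s=f(s,t)$ on
$[0,\infty)$, with $h_i(s(t),\dots,s(t),t)=0$. Put $e_i=x_i-s$ and
$E=\max_j\|e_j\|$, where $\|\cdot\|$ is the Euclidean norm. The controllers
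and updating laws are
\begin{equation}\label{law}
u_i=-d_ie_i,\qquad \dot d_i=k_i\|e_i\|^2,\qquad k_i>0 .
\end{equation}
With $F_i=f(x_i,t)-f(s,t)+h_i$, the errors obey $\dot e_i=F_i-d_ie_i$.
Solutions are always taken on their maximal interval $[0,T)$.

\head{Definition 1} A solution {\it synchronizes} if $T=\infty$, every $e_i$
tends to zero, and every $d_i$ has a finite limit. The network {\it
synchronizes globally} if this holds for all $x_i(0)\in\R^n$ and all
$d_i(0)\in\R$.

\head{Hypothesis 1} (G) There are functions
$\phi_i:[0,\infty)^N\to[0,\infty)$, nondecreasing in each argument, such
that for all states and all $t\ge0$,
\begin{equation}\label{G}
e_i^TF_i\le\|e_i\|\,\phi_i(\|e_1\|,\dots,\|e_N\|),
\end{equation}
and $\Phi_i(R):=\phi_i(R,\dots,R)=O(R)$ as $R\to0$.

\smallskip
The {\it quadratic growth coefficient} of node $i$ is
$$
a_i=\limsup_{R\to\infty}\Phi_i(R)/R^2\in[0,\infty].
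$$

\head{Remark 1} (G) does not restrict growth. It holds whenever $f$ and
$h_i$ are autonomous and $s$ is bounded. In that case $a_i$ can be taken
finite if $f$ and $h_i$ are polynomials of degree two. Hypotheses H2 and H3
of [1] give (G) with linear $\phi_i$, so that $a_i=0$.

\head{Remark 2} Replace $d_i$ by $d_i-d_i(0)$ and $F_i$ by $F_i-d_i(0)e_i$.
This adds $|d_i(0)|\,\|e_i\|$ to $\phi_i$, which affects neither (G) nor
$a_i$. Hence $d_i(0)=0$ is assumed in the proofs of all global criteria.
Note also that $\|e_i\|$ is locally Lipschitz in $t$, and its derivative
vanishes almost everywhere on its zero set. Thus
\begin{equation}\label{norm}
\tfrac{d}{dt}\|e_i\|\le\phi_i(\|e_1\|,\dots,\|e_N\|)-d_i\|e_i\| .
\end{equation}
Differential inequalities are understood almost everywhere.

\subsection{The critical constant}

Consider the response of one node to a unit step,
\begin{equation}\label{ref}
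y'=1-zy,\qquad z'=y^2,\qquad y(0)=z(0)=0 .
\end{equation}
The function $y$ increases until the first time $\tau_*$ at which $zy=1$.
This time is finite, since otherwise $y$ would increase forever and
$zy\to\infty$. Define
$$
c=y(\tau_*),\qquad \kappa=c^4 .
$$
Write $y=Y(z)$ for $0\le z\le1/c$, and set $Y(z)=c$ for $z\ge1/c$. Then
$Y^3$ is continuously differentiable, and
\begin{equation}\label{Y}
(Y^3/3)'=(1-zY)_+ ,
\end{equation}
where $\xi_+=\max\{\xi,0\}$. In particular $Y^3$ is concave, so
$c^4z\le Y^3\le c^3$ on $[0,1/c]$. Inserting these bounds in
$c^3/3=\int_0^{1/c}(1-zY)\,dz$ gives
\begin{equation}\label{kappa}
3/2\le\kappa\le12/7,\qquad 1.1<c<1.15 .
\end{equation}
Numerically $\kappa\approx1.602$. The proofs use only \eqref{kappa}.

\subsection{Three lemmas}

The first lemma is the peak estimate. By \eqref{ref}, its constant is
attained.

\head{Lemma 1} Let $k>0$ and $W\ge0$. Let $r\ge0$ and $d$ be Lipschitz on
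$[0,t_0]$, with $d(0)\ge0$, $\dot r\le W-dr$, and $\dot d\ge kr^2$. Then
\begin{equation}\label{peak}
r(t)^3\le r(0)^3+(\kappa W^2/k)^{3/4}.
\end{equation}
If $k=W=1$, then moreover $r(t)^3\le r(0)^3+Y(d(t))^3$.

\head{Proof} The case $W=0$ is trivial. Otherwise put $\mu=(W^2/k)^{1/4}$.
The change of variables
\begin{equation}\label{scale}
(r,d,t)\mapsto\big(r/\mu,\ d/(\sqrt k\mu),\ \sqrt k\mu t\big)
\end{equation}
reduces the problem to $k=W=1$. Let $G=(Y(d)^3-r^3)/3$. By \eqref{Y},
\begin{equation}\label{Gdot}
\dot G\ge r^2\big(1-dY(d)-\dot r\big)\ge r^2d\,\big(r-Y(d)\big).
\end{equation}
Thus $\dot G\ge0$ wherever $G<0$, and so
$G\ge\min\{G(0),0\}\ge-r(0)^3/3$. Since $Y\le c$, both claims follow.\done

The next lemma describes a node that comes close to the extremal peak. It
cannot stay there long, its input must be nearly maximal for a while, and it
cannot have had a comparable peak on a moderately smaller scale.

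\head{Lemma 2} Let $0<\eta\le1/20$ and $\ell=(1-\eta)c$. On $[0,t_0]$, let
$w\le1$ be continuous, let $r\ge0$ be Lipschitz, and suppose that
$$
r(0)=0,\qquad \dot r\le w-zr,\qquad z(t)=\textstyle\int_0^tr^2 .
$$
Assume that $r$ reaches $\ell$. Then:

(a) The set $\{t:r\ge\ell\}$ has measure at most $5\sqrt\eta$.

(b) The set $\{t:w\ge1-250\eta\}$ has measure at least $1/8$.

(c) If $0<\theta<1$ and $w\le\theta^2$ up to the first time at which
$r=\theta\ell$, then $\theta(1-\theta)\le123\eta$.

\head{Proof} Lemma~1 gives $r\le Y(z)\le c$. By \eqref{kappa}, $\ell>1$ and
$(c^3-\ell^3)/3\le2\eta$.

(a) Let $r(t)\ge\ell$. If $z=z(t)\le1/c$, then
$$
2\eta\ge\frac{c^3-Y(z)^3}3\ge\int_z^{1/c}(1-c\zeta)\,d\zeta
=\frac{(1-cz)^2}{2c}.
$$
If $z(t)>1/\ell$, choose $t_1<t$ with $z(t_1)=1/\ell$. On $[t_1,t]$ one has
$\dot r\le-(r-\ell)/\ell$. Since $r(t)\ge\ell$, this forces $r\ge\ell$ on
all of $[t_1,t]$. There $\frac{d}{dt}(r^3/3)\le(1-\ell z)\dot z$, and hence
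$$
\frac{(\ell z(t)-1)^2}{2\ell}\le\frac{r(t_1)^3-r(t)^3}{3}\le2\eta .
$$
In all cases $z(t)$ lies in $[1/c-2\sqrt\eta,\,1/\ell+2\sqrt\eta]$, an
interval of length at most $5\sqrt\eta$. As $\dot z\ge1$ on $\{r\ge\ell\}$,
(a) follows.

Let $t_2$ be the first time at which $r=\ell$. The preceding argument shows
that $z(t_2)\le1/\ell<1$. For $z\le1$ one has $Y^3\ge z$, so $Y^2\ge z$.
With $G=(Y(z)^3-r^3)/3$, it follows that $z(Y-r)\le Y^2(Y-r)\le3G$. The
first inequality in \eqref{Gdot} now gives $\dot G\ge(1-w-3G)\dot z$ on
$[0,t_2]$. Therefore $\frac{d}{dt}(e^{3z}G)\ge(1-w)\dot z$, and
\begin{equation}\label{loss}
\int_0^{t_2}(1-w)\dot z\,dt\le e^3G(t_2)\le41\eta .
\end{equation}

(b) Since $\frac{d}{dt}(r^3/3)\le w\dot z\le\dot z$, one has $z(t_2)\ge1/3$.
By \eqref{loss}, the times at which $w<1-250\eta$ contribute less than $1/6$
to $z(t_2)$. The other times contribute at least $1/6$, and
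$\dot z\le c^2<4/3$. This proves (b).

(c) Let $t'<t_2$ be the first time at which $r=\theta\ell$. Integrating
$\frac{d}{dt}(r^3/3)\le\theta^2\dot z$ gives $z(t')\ge\theta/3$. Thus
$(1-\theta^2)\theta/3\le41\eta$ by \eqref{loss}.\done

The third lemma is the Lyapunov argument of [1], applied to a bounded
solution.

\head{Lemma 3} Suppose that (G) holds, that $E$ is bounded on $[0,T)$, and
that $k_-\|e_i\|^2\le\dot d_i\le k_+\|e_i\|^2$ with constants $k_\pm>0$.
Then the solution synchronizes.

\head{Proof} The gains grow at most linearly, so $T=\infty$. By (G), there
is $L$ with $\Phi_i(E)\le LE$ along the solution. Put $\hat d=LN+1$. Let
$Q(\xi)=\xi^2/(2k_-)$ for $\xi\le0$ and $Q(\xi)=\xi^2/(2k_+)$ for $\xi\ge0$,
and define
$$
V=\tfrac12\sum_i\|e_i\|^2+\sum_iQ(d_i-\hat d).
$$
Since $Q'(d_i-\hat d)\dot d_i\le(d_i-\hat d)\|e_i\|^2$,
$$
\dot V\le LE\sum_i\|e_i\|-\hat d\sum_i\|e_i\|^2\le-\sum_i\|e_i\|^2 .
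$$
So $V$ converges, and the monotone gains are bounded and converge. Hence
$\sum_i\|e_i\|^2$ converges. It is integrable, so its limit is zero.\done

\section{Adaptive synchronization beyond the Lipschitz condition}

\subsection{Local synchronization}

The first criterion gives a region of synchrony without linearization and
without any restriction on growth.

\head{Theorem 1} Suppose that (G) holds and that all $d_i(0)\ge0$. Let
$R_1,\dots,R_N>0$ satisfy
\begin{equation}\label{loc}
\|e_i(0)\|^3+\left(\frac{\kappa\,\phi_i(R_1,\dots,R_N)^2}{k_i}\right)^{3/4}
<R_i^3
\end{equation}
for every $i$. Then the solution of \eqref{net}--\eqref{law} synchronizes,
and $\|e_i(t)\|<R_i$ for all $i$ and $t\ge0$.

\head{Proof} Suppose that there is a first time $t_0$ at which some
$\|e_i\|$ equals $R_i$. By \eqref{norm}, Lemma~1 applies on $[0,t_0]$ with
$W=\phi_i(R_1,\dots,R_N)$. It gives $\|e_i(t_0)\|<R_i$, a contradiction.
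Lemma~3 completes the proof.\done

Taking $R_i=R$ and using \eqref{kappa}, one obtains a semiglobal criterion.

\head{Corollary 1} Suppose that (G) holds and that $k_i\ge4\Phi_i(R)^2/R^4$
for all $i$. Then every solution with $E(0)\le R/2$ and all $d_i(0)\ge0$
synchronizes.

\subsection{Global synchronization}

The main result is the following.

\head{Theorem 2} Suppose that (G) holds and that
\begin{equation}\label{main}
k_i\ge\kappa a_i^2,\qquad 1\le i\le N .
\end{equation}
Then network \eqref{net} synchronizes globally under \eqref{law}. In
particular, if $\Phi_i(R)=o(R^2)$ as $R\to\infty$ for all $i$, this holds
for arbitrary $k_i>0$.

\smallskip
If all the inequalities \eqref{main} are strict, it suffices to apply
Theorem~1 with a large common $R_i$. The case of equality needs the next
lemma, which is also the key to the effect of network size. It says that,
near the threshold, an unbounded solution must keep using new nodes.

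\head{Lemma 4} Suppose that (G) holds, that $0<\eps\le\eta\le1/20$, and that
$\kappa a_i^2<(1+\eps)^4k_i$ for all $i$. If $E$ is unbounded along some
solution, then there are $R_0>0$ and nonempty sets
$I(R)\subseteq\{1,\dots,N\}$, $R\ge R_0$, with the following properties.

(a) If $0<\theta<1$, $\theta R\ge R_0$, and $I(\theta R)$ meets $I(R)$, then
$\theta(1-\theta)\le123\eta$.

(b) If the $k_i$ are equal, $\eta=251\eps$, and $R\ge2R_0$, then
$|I(R)|\ge1/(40\sqrt\eta)$.

\head{Proof} Take $d_i(0)=0$. Put $\beta=1+\eps$ and
$$
r_i=(\|e_i\|-E(0))_+,\quad \delta_i=k_i\!\int_0^t\!r_i^2,\quad
M=\max_jr_j .
$$
Then $r_i(0)=0$, $\delta_i\le d_i$, and $E\le M+E(0)$. By the definition of
$a_i$, there is $R_0>0$ such that
$\Phi_i(R+E(0))\le\sqrt{k_i}\,\beta^2R^2/c^2$ for all $i$ and $R\ge R_0$.
Hence \eqref{norm} gives
\begin{equation}\label{red}
\dot r_i\le\sqrt{k_i}\,\frac{\beta^2}{c^2}\max\{M,R_0\}^2-\delta_ir_i .
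\end{equation}
For $R\ge R_0$, let $t_R$ be the first time at which $M=R$. Define
$$
I(R)=\{i:\ r_i(t)\ge(1-\eta)\beta R\ \text{ for some }t\le t_R\}.
$$
This set is nonempty because $(1-\eta)\beta\le1$.

Apply \eqref{scale} to $(r_i,\delta_i,t)$ on $[0,t_R]$, with $k=k_i$ and
$\mu=\beta R/c$. Then \eqref{red} becomes the system of Lemma~2, with
$$
w=\max\{M,R_0\}^2/R^2\le1 .
$$
The level $(1-\eta)\beta R$ becomes $\ell$.

(a) Let $i\in I(R)\cap I(\theta R)$. The scaled $r_i$ reaches $\ell$ by time
$t_R$ and reaches $\theta\ell$ by time $t_{\theta R}$. Up to time
$t_{\theta R}$ one has $w\le\theta^2$. So Lemma~2(c) applies.

(b) All nodes now have the same scaled time. A node with $r_i(t_R)=R$
reaches the scaled level $c/\beta\ge(1-\eps)c$. By Lemma~2(b), with $\eps$
in place of $\eta$, one has $w\ge1-250\eps$ on a set of scaled measure at
least $1/8$. On this set $w>1/4\ge R_0^2/R^2$, so
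$$
M=R\sqrt w\ge(1-250\eps)R\ge(1-\eta)\beta R .
$$
Only nodes of $I(R)$ reach the last level. By Lemma~2(a), each of them stays
at or above it for a scaled time of at most $5\sqrt\eta$. Thus
$5\sqrt\eta\,|I(R)|\ge1/8$.\done

\head{Proof of Theorem 2} Suppose that $E$ is unbounded. By \eqref{main},
Lemma~4 applies with $\eta=\eps$ for every $\eps\in(0,1/20]$. Two of the
$N+1$ nonempty sets $I(2^mR_0)$, $0\le m\le N$, must meet. The ratio
$\theta$ of their levels lies in $[2^{-N},1/2]$, so $2^{-N-1}\le123\eps$.
This is false for small $\eps$. Hence $E$ is bounded, and Lemma~3
applies.\done

\head{Remark 3} The proofs of Theorems 1 and 2 use the updating law only
through $k_i\|e_i\|^2\le\dot d_i\le k_+\|e_i\|^2$. They therefore remain
valid if (G) holds for an inner product $x^TPy$, $P>0$, provided that $k_i$
is replaced by $k_i/\lambda_{\max}(P)$ in the conditions. This covers QUAD
nodes with Lipschitz couplings.

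\smallskip
Individual links may grow faster than quadratically if other links
compensate.

\head{Corollary 2} Suppose that (G) holds with
$$
\phi_i=\sum_j\gamma_{ij}\big(\|e_j\|+\|e_j\|^{p_{ij}}\big),\quad
\gamma_{ij}\ge0,\ p_{ij}\ge1 .
$$
Draw an arc $j\to i$ whenever $\gamma_{ij}>0$. If the geometric mean of the
$p_{ij}$ along every directed cycle, loops included, is less than $2$, then
the network synchronizes globally for all $k_i>0$.

\head{Proof} Choose $\lambda\in[1,2)$ no smaller than any of these means.
Let $\omega_i\ge1$ be the largest product of the numbers $p_{jl}/\lambda$
along a walk ending at $i$, the empty walk included. It is finite, since
removing a cycle does not decrease the product. On every arc,
$p_{ij}\omega_j\le\lambda\omega_i$. With $R_i=R^{\omega_i}$ and
$R\to\infty$, one gets $\phi_i(R_1,\dots,R_N)=O(R_i^\lambda)$, also after
the shift of Remark~2. So \eqref{loc} holds for large $R$.\done

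Arbitrary growth can be handled by changing only the updating law. The
feedback stays linear in the error.

\head{Theorem 3} Suppose that (G) holds, and let $\Phi=\max_i\Phi_i$. Let
$k:[0,\infty)\to(0,\infty)$ be $C^1$ and nondecreasing, and put
$\Psi(R)=\int_0^Rk(r)r^2dr$. If
\begin{equation}\label{gen}
\liminf_{R\to\infty}\frac{\Phi(R)^2}{R\,\Psi(R)}<1,
\end{equation}
then network \eqref{net} synchronizes globally under $u_i=-d_ie_i$,
$\dot d_i=k(\|e_i\|)\|e_i\|^2$. In particular, $k(r)=e^r$ works whenever
$\Phi$ has polynomial growth, of any unknown degree.

\head{Proof} Since $R\Psi(R)\ge k(0)R^4/3$, the shift of Remark~2 preserves
\eqref{gen}. Suppose that $E$ is unbounded. For $R>E(0)$, let $t_R$ be the
first time at which $E=R$, and let $\|e_i(t_R)\|=R$. The derivative of
$\|e_i\|$ at $t_R$ is nonnegative, so $d_i(t_R)\le\Phi(R)/R$. On $[0,t_R]$,
\eqref{norm} gives $\frac{d}{dt}\Psi(\|e_i\|)\le\Phi(R)\dot d_i$. Hence
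$$
R\,[\Psi(R)-\Psi(E(0))]\le\Phi(R)^2
$$
for all $R>E(0)$, contrary to \eqref{gen}. Now apply Lemma~3.\done

\subsection{Sharpness and the effect of network size}

Return to the law \eqref{law}. Consider all networks of $N$ nodes, of any
dimension, that satisfy (G) with $a_i\le a$ and $k_i=k$, where $a,k>0$. Let
$\kappa_N$ be the supremum of $k/a^2$ over those that do not synchronize
globally. Rescaling time multiplies $(k,a)$ by $(\lambda^2,\lambda)$. So all
these networks synchronize globally if $k>\kappa_Na^2$, and some do not if
$k<\kappa_Na^2$.

\head{Theorem 4} The following statements hold.

(i) Let $p>2$ and $\gamma,k>0$. For every initial gain, the single scalar
node with $f(x)=\gamma|x|^p$, $h_1=0$, $s=0$ has a solution that escapes in
finite time.

(ii) Let $0<k<\kappa a^2$ and $d_0\ge0$. There is a network of scalar nodes,
with $f=0$, $s=0$, and $k_i=k$, that has a solution with $d_i(0)=d_0$
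escaping in finite time. Its couplings are autonomous and $C^\infty$, vanish
when $x_1=\dots=x_N$, and satisfy $|h_i|\le a\max_jx_j^2$.

(iii) One has $\kappa_1=1/4$. There are absolute constants $b_1,b_2>0$ such
that, for all sufficiently large $N$,
$$
b_1\left(\frac{\ln N}{N}\right)^{2/3}\le\kappa-\kappa_N\le
b_2\left(\frac{\ln N}{N}\right)^{2/3}.
$$

\head{Proof} Below, $C$ and the constants in $O(\cdot)$ are absolute. Write
$\nu(\eps)=\eps^{-3/2}\ln(1/\eps)$.

{\it Step 1: one node.} Let $\dot x=f(x)-dx$ and $\dot d=kx^2$. Assume that
$x(0)>0$, $d(0)\le\sqrt k\,x(0)$, and $f(x)\ge2\sqrt k\,x^2$ for $x\ge x(0)$.
While $x\ge x(0)$, the function $\xi=\sqrt k\,x-d$ satisfies
$\dot\xi\ge\sqrt k\,x\xi$. Hence $\xi\ge0$ and $\dot x\ge\sqrt k\,x^2$. So
$x$ increases and escapes in finite time. Taking $x(0)$ large proves (i).
Taking $f=2\sqrt k\,x^2$ proves $\kappa_1\ge1/4$.

Conversely, let $N=1$, $4k>a^2$, and $d(0)=0$. Choose $b\in(a,2\sqrt k)$,
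and put $\gamma=k-b^2/4$, $r=\|e_1\|$, and $\xi=d/r$. There is $R_0>r(0)$
such that $\dot r\le r^2(b-\xi)$ whenever $r\ge R_0$. At such times
$\dot\xi\ge r(k-b\xi+\xi^2)\ge\gamma r$, and so
$\ln r+(b-\xi)_+^2/(2\gamma)$ is nonincreasing. Thus
$r\le R_0e^{b^2/(2\gamma)}$, and Lemma~3 gives $\kappa_1\le1/4$.

{\it Step 2: failure requires many nodes.} Let $\eps$ be small and
$k/a^2>\kappa(1+\eps)^{-4}$. Suppose that a solution does not synchronize,
so that $E$ is unbounded by Lemma~3. Apply Lemma~4 with $\eta=251\eps$, and
put $\sigma=250\eta\le1/2$. Consider the levels
$$
2R_0(1-\sigma)^{-j},\qquad 0\le j\le\frac{\ln\sigma}{\ln(1-\sigma)} .
$$
There are at least $\ln(1/\sigma)/(2\sigma)$ of them. The ratio $\theta<1$
of any two lies in $[\sigma,1-\sigma]$, so
$\theta(1-\theta)\ge\sigma/2>123\eta$. The corresponding sets $I(R)$ are
therefore disjoint, and Lemma~4(b) yields
\begin{equation}\label{lower}
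N\ge\frac{\ln(1/\sigma)}{80\,\sigma\sqrt\eta}\ge\frac{\nu(\eps)}{C}.
\end{equation}

{\it Step 3: a nearly extremal pulse.} Steps 3--5 construct the network of
(ii) for $k=1$ and $a=(1+\eps)^2/c^2$, with $\eps$ small. Its nodes take
turns in imitating \eqref{ref} on an ever larger scale.

Let $q_0=y$ on $[0,\tau_*]$, let $q_0(\tau)=c-(\tau-\tau_*)$ on
$[\tau_*,\tau_*+c]$, and let $q_0=0$ elsewhere. Put
$Z_0=\int_{-\infty}^\tau q_0^2$. On the descending part,
$Z_0q_0\le(1/c+c^3/3)c<2$. Hence $q_0'\ge-1$ and $q_0'+Z_0q_0\le1$ almost
everywhere.

Fix a small $g>0$, and let $q$ be a mollification of $q_0$. As the width of
the mollifier tends to zero, both the mollification of $Z_0q_0$ and the
function $q\int_{-\infty}^\tau q^2$ tend uniformly to $Z_0q_0$. So $q$ can be
chosen smooth, supported in $J=[-1,\tau_*+c+1]$, and such that
$0\le q\le c$, $|q-q_0|\le g$, and
\begin{equation}\label{pulse}
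q'\ge-1,\qquad q'+q\int_{-\infty}^\tau q^2\le1+g .
\end{equation}
Since $y'(\tau_*)=0$, one has $q\ge c-O(g)$ on $[\tau_*-\sqrt g,\tau_*]$.

{\it Step 4: an escaping trajectory.} Let $m=\lceil\nu(g)\rceil$ and
$P=m\sqrt g$. Then $e^{-gP}\le g$, and $P>|J|$ for small $g$. Define
$$
y_i(\tau)=\sum_{l\in\mathbb Z}q(\tau-i\sqrt g-lP),\quad1\le i\le m,
$$
and $y_{m+1}=g$. The last node will serve as a clock. The shifts
$i\sqrt g+lP$ run through all multiples of $\sqrt g$, so
\begin{equation}\label{max}
\max_iy_i(\tau)\ge c-O(g)\quad\text{for all }\tau .
\end{equation}
Choose $\rho_0>0$ with $d_0/\rho_0\le g$. For $1\le i\le m+1$, define smooth
functions $z_i$ and $v_i$ on $\R$ by
\begin{gather*}
z_i'=y_i^2-gz_i,\qquad z_i(0)=d_0/\rho_0,\\
v_i=y_i'+gy_i+z_iy_i .
\end{gather*}
For $\tau\ge0$ one has $z_i\ge0$, so $v_i\ge-1$. Also $z_{m+1}\le g$, so
$v_{m+1}\le2g^2$.

Now let $i\le m$. Outside the translates of $J$ that carry the pulses of
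$y_i$, one has $v_i=0$. Suppose that $\tau\ge0$ lies in such a translate, at
position $\xi\in J$. The current pulse contributes at most
$\int_{-\infty}^\xi q^2$ to $z_i(\tau)$. The initial value and the earlier
pulses contribute at most
$$
g+c^2|J|\sum_{l\ge1}e^{-g(lP-|J|)}=O(g).
$$
Hence $v_i\le1+O(g)$ by \eqref{pulse}. Take $g=\eps/C$ with $C$ large. Then
\eqref{max} gives
\begin{equation}\label{strict}
|v_i|<a\max_jy_j^2\quad(\tau\ge0,\ 1\le i\le m+1).
\end{equation}
For $0\le t<1/(g\rho_0)$, put
$$
\rho=\frac{\rho_0}{1-g\rho_0t},\qquad \tau=\frac1g\ln\frac\rho{\rho_0},
$$
and set $x_i=\rho y_i(\tau)$, $d_i=\rho z_i(\tau)$. Since $\dot\rho=g\rho^2$
and $\dot\tau=\rho$,
\begin{equation}\label{traj}
\dot x_i=\rho^2v_i-d_ix_i,\qquad\dot d_i=x_i^2,\qquad d_i(0)=d_0 .
\end{equation}
This trajectory escapes at $t=1/(g\rho_0)$.

{\it Step 5: autonomous couplings.} The curve
$\Gamma=\{x(t)\}\subset\R^{m+1}$ is a graph over
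$x_{m+1}\in[g\rho_0,\infty)$, so it is closed. By \eqref{max}, it misses the
diagonal. For $x_{m+1}>0$, define
$$
H_i(x)=\left(\frac{x_{m+1}}g\right)^2
v_i\!\left(\frac1g\ln\frac{x_{m+1}}{g\rho_0}\right).
$$
Let $U$ be the open set of points off the diagonal at which $x_{m+1}>0$ and
$|H_i(x)|<a\max_jx_j^2$ for all $i$. By \eqref{strict}, $\Gamma\subset U$.
Choose a smooth $\chi:\R^{m+1}\to[0,1]$ that equals $1$ on $\Gamma$ and has
support in $U$. The couplings $h_i=\chi H_i$, extended by zero, have the
properties listed in (ii). By \eqref{traj}, the escaping trajectory solves
the closed loop.

Adding uncoupled nodes, one obtains such a network for every
$N\ge C\nu(\eps)$, with $k/a^2=\kappa(1+\eps)^{-4}$. Choosing $\eps$ small
and rescaling time proves (ii).

{\it Step 6: conclusion.} Put $\eps=b(\ln N/N)^{2/3}$. Then
$\nu(\eps)/N\to\frac23b^{-3/2}$ as $N\to\infty$. For a small fixed $b$ and
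large $N$, \eqref{lower} fails, so $\kappa_N\le\kappa(1+\eps)^{-4}$. For a
large fixed $b$ and large $N$, Step~5 gives
$\kappa_N\ge\kappa(1+\eps)^{-4}$. This proves (iii).\done

\head{Remark 4} By Theorems 2 and 4, the law \eqref{law} with $k_i=k$
globally synchronizes all finite networks satisfying (G) with $a_i\le a$
{\it if and only if} $k\ge\kappa a^2$. In the worst case, large networks
need about $6.4$ times the adaptation rate of a single node. The reason is
that the largest error can be passed on to nodes whose gains are still
small.

\head{Remark 5} Some condition such as \eqref{loc} is needed even locally.
For $f=2\sqrt k\,x^2$, $s=0$, and $d(0)=0$, Step~1 shows that every solution
with $x(0)>0$ escapes. Hence the local theorem of [1], which is derived from
the linearized error system, does not carry over to the nonlinear network
without a condition on the gains.

\section{An example}

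Consider the ring of $N\ge3$ Lorenz systems from [1], with
$$
f(x)=\begin{pmatrix}10(x_2-x_1)\\28x_1-x_2-x_1x_3\\x_1x_2-\frac83x_3
\end{pmatrix},\quad
h_i=\begin{pmatrix}\Delta_i[f_1(x_j)]\\0\\\Delta_i[f_3(x_j)]\end{pmatrix}.
$$
Here $f_1,f_3$ are components of $f$, and
$\Delta_i[v_j]=v_i-2v_{i+1}+v_{i+2}$, with indices taken modulo $N$. The
controller is \eqref{law}. Let $s$ be any Lorenz trajectory, which is
bounded for $t\ge0$.

Up to terms that are linear in the errors and have bounded coefficients,
$F_i$ equals
$$
\big(0,\ -e_{i1}e_{i3},\ e_{i1}e_{i2}+\Delta_i[e_{j1}e_{j2}]\big)^T .
$$
Thus, for some constant $L$,
\begin{equation}\label{lor}
|F_{i1}|\le LE,\quad
e_i^TF_i\le L\|e_i\|E+e_{i3}\Delta_i[e_{j1}e_{j2}] .
\end{equation}
If one error equals $(\lambda,\lambda,\lambda)^T$ and the others vanish,
then $\sum_ie_i^TF_i=\lambda^3+O(\lambda^2)$. So the linear bounds of [1] do
not hold globally. On the other hand, $|\Delta_i[e_{j1}e_{j2}]|\le2E^2$.
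Hence (G) holds with $a_i=2$, and Theorem~2 gives global synchronization for
$k_i\ge7$.

Applying Lemma~1 twice removes the restriction on $k_i$. Take $d_i(0)=0$,
enlarging $L$ as in Remark~2, and suppose that $E$ first reaches a large
value $R$ at time $t_R$. Since $\dot d_j\ge k_je_{j1}^2$, Lemma~1 applies to
$r=|e_{j1}|$ with $W=LR$. It gives $|e_{j1}|=O(R^{1/2})$ on $[0,t_R]$. By
\eqref{lor}, Lemma~1 then applies to $r=\|e_i\|$ with $W=O(R^{3/2})$. It
gives $R=E(t_R)=O(R^{3/4})$, which is impossible for large $R$. By Lemma~3,
the ring synchronizes globally for all $k_i>0$.

This includes the case $N=50$, $k_i=1$ simulated in [1], and it proves the
boundedness of the controlled states that was assumed there.

\section{Conclusions}

Under the one-sided bound (G), the adaptive controller of [1] synchronizes
uncertain networks globally for every subquadratic growth, and for quadratic
growth when $k_i\ge\kappa a_i^2$. Over this class, the exponent and the
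constant are optimal, and the threshold for $N$ nodes approaches $\kappa$ at
the rate $(\ln N/N)^{2/3}$. The exact value of $\kappa_N$ for $N\ge2$, and
the corresponding threshold when only some nodes are controlled, are left
open.

\begin{thebibliography}{14}

\bibitem{1} J. Zhou, J. Lu, and J. L\"u, ``Adaptive synchronization of an
uncertain complex dynamical network,'' {\it IEEE Trans. Autom. Control},
vol.~51, pp.~652--656, 2006.

\bibitem{2} C. I. Byrnes and J. C. Willems, ``Adaptive stabilization of
multivariable linear systems,'' in {\it Proc. 23rd IEEE Conf. Decision and
Control}, 1984, pp.~1574--1577.

\bibitem{3} M. French, A. Ilchmann, and E. P. Ryan, ``Robustness in the
graph topology of a common adaptive controller,'' {\it SIAM J. Control
Optim.}, vol.~45, pp.~1736--1757, 2006.

\bibitem{4} J. Zhou, J. Lu, and J. L\"u, ``Pinning adaptive synchronization
of a general complex dynamical network,'' {\it Automatica}, vol.~44,
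pp.~996--1003, 2008.

\bibitem{5} P. DeLellis, M. di Bernardo, and F. Garofalo, ``Novel
decentralized adaptive strategies for the synchronization of complex
networks,'' {\it Automatica}, vol.~45, pp.~1312--1318, 2009.

\bibitem{6} Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, ``Distributed
adaptive stabilization,'' arXiv:2105.14004, 2021.

\bibitem{7} W. Lin and H.-F. Ma, ``Failure of parameter identification based
on adaptive synchronization techniques,'' {\it Phys. Rev. E}, vol.~75,
066212, 2007.

\bibitem{8} N. K. Dey and Y. Wu, ``Stability analysis of decentralized
adaptive control of laterally coupled multi-loop thermosyphon system with
unknown system parameters,'' arXiv:2609.27237, 2026.

\bibitem{9} L. Shi and S. K. Singh, ``Decentralized adaptive controller
design for large-scale systems with higher order interconnections,'' {\it
IEEE Trans. Autom. Control}, vol.~37, pp.~1106--1118, 1992.

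\bibitem{10} C. Hua, Q.-G. Wang, and X. Guan, ``Global adaptive
synchronization of complex networks with nonlinear delay coupling
interconnections,'' {\it Phys. Lett. A}, vol.~368, pp.~281--288, 2007.

\bibitem{11} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for
ISS systems and applications,'' {\it Math. Control Signals Syst.}, vol.~7,
pp.~95--120, 1994.

\bibitem{12} S. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``An ISS small
gain theorem for general networks,'' {\it Math. Control Signals Syst.},
vol.~19, pp.~93--122, 2007.

\bibitem{13} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, {\it
Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.

\bibitem{14} L. Guo, ``On critical stability of discrete-time adaptive
nonlinear control,'' {\it IEEE Trans. Autom. Control}, vol.~42,
pp.~1488--1499, 1997.

\end{thebibliography}

\end{document}
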